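# Intermingled Outcomes of No-Swap-Regret Learning: Robust Unpredictability of Surviving Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

In games with two strategies per agent, replicator dynamics has bounded swap regret. Piliouras, Gemp, Liu and Marris showed that it can still be chaotic on a measure-zero set of initial conditions, and observed numerically that nearby trajectories end with different supports. We ask whether the surviving strategies can be unpredictable *everywhere*. We prove that they can, robustly.

For every $N\ge7$ there is an open set of $N$-agent, two-strategy games with the following property. Two designated agents almost surely settle on one of two pure conventions, yet every open set of initial conditions leads to each convention with positive probability. For $N\ge8$ the same happens in the space of games: with learning started at the uniform profile, both conventions occur for a positive measure of payoffs in every neighborhood within an open set of games. The two outcomes can differ in social cost by an arbitrary factor.

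## 1. Introduction

A dynamical approach to game theory evaluates a game by where learning goes, weighting each outcome by the measure of its basin [17, 18]. Even if a trajectory is too complicated to follow, one might hope to determine coarse features of its limit, such as which strategies die out.

Piliouras, Gemp, Liu and Marris [20] cast doubt on this hope. They construct a six-agent, two-strategy game in which replicator dynamics has bounded swap regret and is chaotic on a symmetric manifold of measure zero. In their simulations, small asymmetric perturbations send trajectories to different faces of the strategy space. Such behavior is also compatible with an ordinary basin boundary, away from which a sufficiently precise measurement determines the outcome. This suggests a question:

> Can the surviving strategies be impossible to determine from finite-precision data, at every initial condition and in an open set of games?

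**Our Contributions.** We answer in the affirmative.

**Intermingled Basins on the Whole State Space (Theorem 1).** We give an explicit seven-agent game in which almost every trajectory converges to one of two disjoint faces, and both basins have positive measure in every open set. This persists under all small payoff perturbations. It requires no symmetry of the payoffs or the initialization.

**Intermingled Outcomes in the Space of Games (Theorem 2).** Fixing the initialization does not restore predictability. With one more agent, the outcome from the uniform profile depends on the payoffs in the same way.

**Consequences for Efficiency (Corollary 1).** One outcome can be arbitrarily more costly than the other, and a topologically generic trajectory never chooses between them.

To our knowledge, these are the first proofs of intermingled basins for replicator dynamics in normal-form games, even for a single game. All proofs are in the appendices.

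## 2. Background

### Game Theory and Replicator Dynamics

Each of $N$ agents chooses $a_i\in\{-1,1\}$. Every payoff function can be written uniquely as
$$u_i(a)=a_iV_i(a_{-i})+d_i(a_{-i}),$$
where $d_i$ is non-strategic. A mixed strategy is described by its mean $x_i\in[-1,1]$, and $V_i$ extends to a multi-affine function of $x_{-i}$. Games form a finite-dimensional vector space, with its usual topology and Lebesgue measure.

Replicator dynamics is $\dot x_i=(1-x_i^2)V_i(x_{-i})$. In terms of the *scores* $z_i=\operatorname{artanh}x_i$, it reads
$$\dot z_i=V_i(\tanh z_{-i}).\tag{1}$$
The right side does not involve $z_i$, so the flow preserves volume in $\mathbb R^N$.

Agent $i$'s regret against the fixed strategy $\pm1$ is
$$\int_0^t(\pm1-x_i)V_i\,ds=\ln\frac{1\pm x_i(t)}{1\pm x_i(0)},$$
which is bounded above. The regret against exchanging the two strategies is the sum of these two regrets. As noted in [20], every interior trajectory therefore has time-averaged swap regret at most $O(1/t)$.

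### Intermingled Sets

**Definition 1** ([1, 14]). Two disjoint Borel sets are *intermingled* in an open set $O$ if their union contains almost all of $O$ and each meets every nonempty open subset of $O$ in positive measure.

A trajectory has *outcome* $\sigma\in\{+,-\}$ if $x_6(t)$ and $x_7(t)$ both tend to $\sigma1$. We write $\mathcal B_\sigma$ for the set of interior initial conditions with outcome $\sigma$.

## 3. The Unpredictability of Surviving Strategies

### 3.1 The Game

Let $\lambda$ be a large constant, and put
$$\mu=\frac1{\lambda-\lambda^{-1}},\qquad \alpha=\frac{1+\mu}2,\qquad \beta=\frac{1-\mu}2,$$
$$\kappa=\lambda^{-1/4},\qquad \rho=\lambda^{-3/2},\qquad \omega=\lambda^{-3},\qquad h=\rho(\lambda+\lambda^2+\lambda^3)+\kappa/2.$$
Agents 1, 2, 3 form the *clock*. Agents 4, 5 are the *drivers*, and agents 6, 7 are the *followers*. The clock will cycle through six sign patterns.

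| Phase $k$ | Pattern $\pi^k$ | What happens |
|---|---|---|
| 0 | $(-,+,-)$ | Agent 4's score is copied to agent 5. |
| 1 | $(+,+,-)$ | The drivers play a coordination game. |
| 2 | $(+,-,-)$ | If they have not coordinated, the followers are pushed up. |
| 3 | $(+,-,+)$ | If they still have not, the followers are pushed down. |
| 4 | $(-,-,+)$ | Agent 5's score is recentered. |
| 5 | $(-,+,+)$ | It is amplified and copied back to agent 4. |

Let $\chi_k=\prod_{i=1}^3\frac{1+\pi_i^kx_i}2$ and $\psi=\frac{1+x_1}2$. The game $\Gamma_7$ has $d_i=0$ and
$$
\begin{aligned}
V_i&=-\alpha x_{i-1}-\beta x_{i+1}\qquad(i=1,2,3,\ \text{indices mod }3),\\
V_4&=\rho\chi_0+\rho\psi x_5+\tfrac14\rho\lambda\chi_5(3x_5-2),\\
V_5&=\kappa\chi_0x_4+\rho\psi x_4-\lambda^{-4}\chi_4(hx_4+\kappa)+2\kappa\lambda^{-5}\chi_5,\\
V_6&=\omega x_7+\lambda\omega(1-x_4x_5)(\chi_2-\chi_3),\\
V_7&=\omega x_6+\lambda\omega(1-x_4x_5)(\chi_2-\chi_3).
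\end{aligned}
$$
Each $V_i$ is multi-affine and independent of $x_i$, so this is a normal-form game. For $N\ge8$, the game $\Gamma_N$ adds agents $j=8,\dots,N$ with $V_j=100$.

**Theorem 1 (Robustly Intermingled Basins).** *Fix $\lambda$ sufficiently large, and let $N\ge7$. For every game in a neighborhood of $\Gamma_N$, the sets $\mathcal B_+$ and $\mathcal B_-$ are intermingled in $(-1,1)^N$.*

### 3.2 Hesitation Is Rare but Dense

Each phase lasts about $\lambda$ times as long as the one before. From one cycle to the next, the suitably rescaled score of agent 5 approximately follows the expanding map
$$\xi\longmapsto\tfrac32\left(\xi-\tfrac12\operatorname{sign}\xi\right).$$
The discontinuity corresponds to the mixed equilibrium of the drivers' coordination game. A trajectory passing extremely close to this saddle *hesitates*. If the hesitation ends in the middle of phase 2, the followers are reset to $+$. If it ends in the middle of phase 3, they are reset to $-$.

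Volume preservation makes late hesitations exponentially rare, so almost every trajectory has an outcome. Expansion forces every open set to meet the saddle eventually, with hesitations of both lengths.

**Remark 1 (Scope).** Theorem 1 rules out certain, or almost certain, prediction from finite-precision data. It does not rule out prediction with high confidence, since the minority outcome in a small ball may have very small measure. We have not optimized $\lambda$ or the size of the neighborhood.

## 4. The Sensitivity to Payoffs and the Cost of the Outcome

Learning algorithms usually start from the uniform profile, while payoffs are estimated from data. The relevant uncertainty is then in the game itself.

**Theorem 2 (Intermingled Outcomes in the Space of Games).** *Let $N\ge8$, and start replicator dynamics at the uniform profile. The games with outcome $+$ and the games with outcome $-$ are intermingled in a neighborhood of $\Gamma_N$.*

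In both theorems, the outcome is nowhere continuous, even after modification on a null set.

**Corollary 1.** *In the games of Theorem 1, both basins are meagre. For a residual set of initial conditions, $(x_6,x_7)$ accumulates at both $(1,1)$ and $(-1,-1)$.*

*Moreover, for every $K$ the conclusions of Theorem 1, and of Theorem 2 when $N\ge8$, hold on an open set of games with positive costs in which every profile with $a_6=a_7=-1$ has at least $K$ times the social cost of every profile with $a_6=a_7=1$.*

## 5. Related Work

### 5.1 Chaos and Prediction in Games

Chaos in replicator learning was observed numerically by Sato, Akiyama and Farmer [21]. The construction of [20] builds on the attractor of Peixe and Rodrigues [19]. Like the universality theorem of Andrade, Frongillo and Piliouras [2], it concerns an invariant submanifold. Theorem 1 concerns the entire interior and an open set of games.

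Hirota [9] shows that the probability of reaching a strict equilibrium can be noncomputable. Those basins are open, whereas ours have empty interior. Bielawski et al. [4] and Hakim et al. [8] develop statistical predictions for game dynamics. Our results show that such predictions cannot in general be made certain by localizing the prior.

### 5.2 Intermingled Basins

The notion is due to Alexander, Yorke, You and Kan [1] and to Kan [14]. Robustness among boundary-preserving maps is established in [12]. Hofbauer, Hofbauer, Raith and Steinberger [10] obtain intermingled basins in a discrete-time model of two competing species. In Kan-type examples, chaotic attractors contain transversally repelling orbits. Here the flow preserves volume, and reversals come from rare delays at a saddle.

### 5.3 Techniques

The clock is a variant of Jordan's game [13], whose slowing cycles were analyzed by Gaunersdorfer and Hofbauer [7]. Volume preservation and piecewise-linear approximation near the boundary are classical [11]; see also Biggar and Papadimitriou [5]. Chawanya [6] observed irregular motion in that regime. Computing affine maps through crossing times is an idea from piecewise-constant-derivative systems [3]. Invariant cones and growth of arcs are standard tools of hyperbolic dynamics.

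## 6. Conclusion

Bounded swap regret is compatible with robust uncertainty, at every scale, about which strategies survive. In our games the probability of each outcome is well defined. Yet no finite-precision knowledge of the initial condition excludes either outcome, and from the uniform profile neither does such knowledge of the payoffs. We leave open the smallest possible number of agents, the polymatrix case, and discrete-time learning.

## A. Proofs of Claims in Section 3

The proofs use only textbook facts about differential equations and measure [15, 16]. Until Section A.6, $N=7$.

We fix $\lambda$ large, then a cone width $\eta>0$ small, and then $\varepsilon>0$ small. We consider any game whose incentives $\tilde V_i$ satisfy $|\tilde V_i-V_i|\le\varepsilon$ on the cube. By multi-affinity, the partial derivatives of $\tilde V_i-V_i$ are also at most $\varepsilon$ in modulus.

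Let $\varphi^t$ be the flow (1) of this game, and let $J$ be the Jacobian of its vector field. Every score has speed at most $2$, and $\|J\|\le2$. Write
$$c=(z_1,z_2,z_3),\qquad p=z_4,\qquad q=z_5,\qquad y=(z_6,z_7).$$

Constants in $O(\cdot)$ depend only on $\lambda$. The symbol $\iota$ denotes a quantity bounded by an absolute constant times $\lambda^{-1/4}$. If $|z_i|\ge\lambda$, then $|x_i|\ge1-2e^{-2\lambda}$, and this error is negligible against every coefficient of the game.

### A.1 Coordination Pairs and the Clock

Let $G_+=[0.1,\infty)^2$, $G_-=-G_+$, $G=G_+\cup G_-$ and $B=[-0.4,0.4]^2$.

**Lemma 1 (Coordination Pair).** *Suppose that, on an interval starting at $s_0$,*
$$\dot w_1=r(\tanh w_2+e_1),\qquad \dot w_2=r(\tanh w_1+e_2),\qquad |e_i|\le0.01.$$
*Let $\tau$ be the first time at which $w\in G$, or the right endpoint (possibly $\infty$) if there is none.*

*(a) The sets $G_\pm$ are forward invariant. In them, both $|w_i|$ increase at rate at least $0.08r$.*

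*(b) There is a "slow interval" $I$ that ends at $\tau$ and starts no later than $s_0+(13|w_1(s_0)|+2)/r$, with the following properties.*

- *At all times in $I$ before $\tau-2/r$, we have $w\in B$.*
- *Either $I=\{\tau\}$, or $|w_i|\le3$ on $I$.*
- *The integral of $\operatorname{sech}^2w_1+\operatorname{sech}^2w_2$ outside $I$ is at most an absolute constant times $1/r$.*

*Proof.* Part (a) follows from $\tanh0.1>0.09$.

For (b), suppose that $w_2\ge0.4$ and $-0.1\le w_1<0.1$. During the next $2/r$ time units, $\dot w_2\ge-0.11r$, $w_2\ge0.18$ and $\dot w_1\ge0.13r$. So $w$ reaches $G_+$ in less than $2/r$ time units.

Consequently, up to time $\tau-2/r$, the inequality $w_2\ge0.4$ implies $w_1<-0.1$, and then both $|w_i|$ decrease at rate at least $0.08r$. The other three sides of $B$ are symmetric. Up to that time, therefore, $w$ cannot leave $B$, and before reaching $B$ both $|w_i|$ decrease at this rate.

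Start $I$ at the first visit to $B$ if this occurs by time $\tau-2/r$. Otherwise put $I=\{\tau\}$. The bound on the starting time follows, as does $|w_i|\le0.4+2.02$. Outside $I$, apart from a period of length $2/r$, each $w_i$ is monotone with speed at least $0.08r$ on each of two intervals. This bounds the integral. ∎

A *tick* is a time at which one clock score vanishes and the other two have opposite signs. Let $u$ and $v$ be the moduli of the vanishing score's cyclic predecessor and successor. The unperturbed clock is invariant under cyclic shifts and negation, so we may write any tick as $c=(u,0,-v)$. A *phase* runs from one tick to the next.

From now on, $o(1)$ denotes a quantity that is below any prescribed tolerance once $\varepsilon$ is small and the phase is *late*. The required smallness of $\varepsilon$ depends only on $\lambda$ and the tolerance. The required lateness is uniform over a small ball of initial conditions.

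**Lemma 2 (Clock).** *Every orbit either eventually stays in $X_0=\{\|c\|_\infty\le0.1\}$, or eventually runs through $\pi^0,\dots,\pi^5$ cyclically forever. The second alternative is an open condition on the initial point, and under it the following hold.*

*(a) In a late phase, one clock score stays at modulus at least $u$. Another leaves $0$ at speed at least $\mu/2$. The third, after time $O(1)$, approaches $0$ at speed at least $\mu/2$. In particular, $\int|x_i-\pi_i^k|\,dt=O(1)$ over phase $k$, for $i\le3$.*

*(b) A late phase lasts $(1+o(1))v/\mu$. Both $v/u$ and the ratio of consecutive phase lengths are $\lambda+o(1)$.*

*Proof.*

*Step 1: Escape.* If all three scores are at least $0.02$, they all decrease at a rate bounded below. The symmetric statement also holds. So eventually $\min c\le0.02$ and $\max c\ge-0.02$ forever.

Write $V_i=\beta(x_i-x_1-x_2-x_3)-\mu x_{i-1}$. If $z_i$ is the largest clock score and $z_j$ the smallest, then
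$$\dot z_i-\dot z_j\ge\beta(x_i-x_j)+\mu(x_{j-1}-x_{i-1})-2\varepsilon.$$
The middle term is nonnegative, because $i-1=j$ or $j-1=i$. If the spread $z_i-z_j$ is at least $0.08$, then $[z_j,z_i]$ contains a subinterval of $[-0.1,0.1]$ of that length, and the spread grows at rate at least $0.03$. So either the orbit eventually stays in $X_0$, or the spread tends to infinity. Assume the latter.

*Step 2: Three large scores.* We use the following observation.

$(*)$ If $|z_{i-1}|\ge\lambda$, then $z_i$ moves at speed at least $\mu/2$ in the direction $-\operatorname{sign}z_{i-1}$.

Applying $(*)$ three times shows that no clock score keeps modulus at least $\lambda$ forever. Since $\|c\|_\infty\to\infty$, connectedness gives, for every large $H$, a late time at which two scores have modulus at least $H$.

For the next $H/4$ time units, both keep modulus at least $H/2$, and $(*)$ applies to the third. At one end of this interval, all three moduli are therefore at least $\mu H/16$. By Step 1 the signs are not all equal. Up to symmetry, they are $(+,-,-)$.

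*Step 3: One phase.* Suppose that $z_1$ and $-z_3$ are large and $z_2\le0$. By $(*)$, $z_2$ decreases and passes $-\lambda$ within time $O(1)$. After that, $z_3$ increases to $0$. Throughout,
$$\dot z_1\ge\beta\max(|x_2|,|x_3|)-\varepsilon>0,$$
so $(*)$ remains applicable. This produces a tick with $u$ and $v$ large, and it proves (a) for any phase that starts at such a tick.

At the pattern $(+,-,-)$, the unperturbed velocity is $(1,-\mu,\mu)$. Integrating from $(u,0,-v)$, the phase has length $\Theta=(1+O(\varepsilon))v/\mu+O(1)$, and the next tick has
$$u'=(1+O(\varepsilon))v+O(1),\qquad v'=u+(1+O(\varepsilon))v/\mu+O(1).$$
The argument therefore repeats forever, with geometrically growing phases. The ratio $u/v$ follows, up to $o(1)$, the contraction $b\mapsto1/(b+1/\mu)$, whose fixed point is $1/\lambda$. This proves (b). The first large tick is transversal, which gives openness and uniformity. ∎

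### A.2 One Cycle

A *cycle* consists of phases $0,\dots,5$. It starts on the section $\Sigma=\{z_3=0,\ z_1<0<z_2\}$, and its *scale* is the value of $T=|z_1|/\mu$ there. We write $s$ for the time elapsed in the cycle.

Phase $k$ lasts $(1+o(1))\lambda^kT$, and the next cycle has scale $T^+=(1+o(1))\lambda^6T$. A late cycle starts at absolute time
$$t_0=(1+o(1))\frac T{\lambda-1}\le\frac{2T}\lambda.$$
Since $|V_4|\le5\rho\lambda/4$ and $|V_5|\le\kappa$, at $s=0$ we have
$$|p|\le2\rho T,\qquad |q|\le2\kappa T/\lambda.\tag{2}$$

Call a score *saturated* if its modulus is at least $\sqrt T$. Its $\operatorname{sech}^2$ is then at most $4e^{-2\sqrt T}$. A clock score is saturated except within time $O(\sqrt T)$ of its zeros.

The *window* of a cycle is the interval on which $z_1\ge\lambda$. It covers phases 1–3, except for time $O(1)$ at each end. On the window, $(p,q)$ satisfies the hypothesis of Lemma 1 with $r=\rho$. Let $\tau$ and $I$ be as in that lemma. By (2), $|p|\le4\rho T$ when the window opens, so $I$ starts by time $s=60T$.

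Call the cycle *prompt* if $\tau\le\lambda T/2$, and *hesitant* otherwise.

**Lemma 3 (Prompt Cycles).** *Consider a late prompt cycle in which the drivers enter $G_\sigma$.*

*(a) Both $\sigma p$ and $\sigma q$ are at least a positive constant times $T$ from $s=0.6\lambda T$ to the end of phase 3. For $\sigma p$, this continues through phase 4.*

*(b) In phase 5, $q$ crosses zero at speed $(2+o(1))\kappa\lambda^{-5}$, after a fraction of the phase lying in $[0.2,0.8]$.*

*(c) At the end of the cycle, $p/(\rho T^+)\in[-0.9,-0.1]$ and $q\ge\kappa T/3$.*

*(d) The followers satisfy the hypothesis of Lemma 1 with $r=\omega$ throughout the cycle. In a hesitant cycle, this still holds for $s\le0.6\lambda T$.*

*Proof.* By Lemma 2(a), replacing the clock by its sign pattern changes the displacement of each other score in a phase by $O(1)$. The payoff perturbation changes it by $o(T)$.

Write $q=\kappa T\xi$ at the end of phase 0. By (2), $|\xi|\le1+\iota$. Between then and $\tau$, the score $q$ changes by at most $\rho\lambda T=\iota\kappa T$. It has sign $\sigma$ at time $\tau$, so $\sigma\xi\ge-|\iota|$. Hence
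$$\tilde\xi:=\xi-\sigma/2\quad\text{satisfies}\quad|\tilde\xi|\le\tfrac12+\iota.$$

By Lemma 1(a), $x_4$ and $x_5$ approach $\sigma$ exponentially from time $\tau$ until the window closes. At the end of phase 3, therefore,
$$p=\sigma\rho\lambda^3T(1+\iota),\qquad q=\kappa T(\xi+\iota)+\sigma\rho(\lambda+\lambda^2+\lambda^3)T.$$
Phase 4 changes $p$ by $o(T)$ and $q$ by $-(h\sigma+\kappa)T+o(T)$. This proves (a) and leaves $q=\kappa T(\tilde\xi-1+\iota)$.

In phase 5, $q$ rises at essentially constant speed to $\kappa T(\tilde\xi+1+\iota)$. This proves (b) and shows that the mean of $x_5$ over the phase is $\tilde\xi+\iota$. The final value of $p$ is thus $\frac14\rho\lambda^6T(3\tilde\xi-2+\iota)$, which gives (c).

For (d), note that $\chi_2$ and $\chi_3$ are $o(1)$ except within time $O(\sqrt T)$ of phases 2 and 3. In a prompt cycle, $1-x_4x_5=o(1)$ at those times by (a). ∎

### A.3 Almost Every Trajectory Has an Outcome

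Let $\Lambda=\{z_1,z_2,-z_3\ge\lambda\}$. We consider four convex sets, each with a rate $r$:
$$
\begin{aligned}
X_0&=\{\|c\|_\infty\le0.1\},& r&=1/2,\\
X_1&=\Lambda\cap\{(p,q)\in B\},& r&=\rho,\\
X_\pm&=\Lambda\cap\{\pm p\ge\lambda,\ \pm q\ge\lambda,\ y\in B\},& r&=\omega.
\end{aligned}
$$
For each such set $X$ and each integer $n$, put
$$Z_n(X)=\{z:\ |z|\le n,\ \ \varphi^tz\in X\text{ for all }t\in[n,1.1n]\}.$$

**Lemma 4 (Lingering Is Rare).** *We have $\operatorname{vol}Z_n(X)=O(n^6e^{-rn/20})$.*

*Proof.* Define a symmetric matrix $J_0$ that vanishes outside one block. For $X_0$, it has $-1/2$ in the off-diagonal entries of the clock block. For $X_1$ and $X_\pm$, it has $r$ in the off-diagonal entries of the driver block and the follower block, respectively. Its largest eigenvalue is $r$, with eigenspace $E$, and its other eigenvalues are nonpositive.

On $X$ we have $\|J-J_0\|\le r/4$. For $X_0$, the difference is at most $0.01+\iota$. For the other sets, $\operatorname{sech}^20.4>0.85$, so the two distinguished entries contribute at most $0.15r$, and everything else contributes $\iota r$.

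Let $\Delta$ be the difference of two orbits lying in $X$. By convexity,
$$\frac d{dt}|\Delta_E|\ge r|\Delta_E|-\frac r4|\Delta|,\qquad \frac d{dt}|\Delta_{E^\perp}|\le\frac r4|\Delta|.$$
The cone $|\Delta_{E^\perp}|\le|\Delta_E|$ is therefore invariant, and within it $|\Delta_E|$ grows at exponential rate at least $r/2$. On the other hand, $|\Delta_E|\le2$ for any two points of $X$.

So on any line with direction in $E$, the points that stay in $X$ for time $n/10$ form a set of diameter at most $2e^{-rn/20}$. The set $\varphi^nZ_n(X)$ consists of such points and lies in the ball of radius $7n$. Fubini's theorem and volume preservation finish the proof. ∎

Call a point *good* if it lies in only finitely many of the sets $Z_n(X)$. By the Borel–Cantelli lemma, almost every point is good.

**Lemma 5.** *A good orbit has a cycling clock, satisfies $\tau\le0.4\lambda T$ in all late cycles, and has an outcome.*

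*Proof.* A good orbit cannot stay in $X_0$ forever, so its clock cycles. If $\tau>0.4\lambda T$ in a late cycle, the orbit lies in $X_1$ for $s\in[\lambda T/4,\lambda T/3]$. Its initial condition then satisfies
$$z\in Z_n(X_1),\qquad n=\lceil t_0+\lambda T/4\rceil.\tag{3}$$
For a good orbit, this happens only finitely often.

By Lemma 3(d), Lemma 1 then applies to the followers on a half-line. If they enter $G$, they have an outcome. Otherwise they eventually stay in $B$. In that case the orbit lies in $X_+$ or $X_-$ for $s\in[0.6\lambda T,0.9\lambda T]$ in every late cycle, which contradicts goodness. ∎

### A.4 Expansion

Call a late cycle *regular* if the preceding cycle was prompt and began with $y\in G$. By Lemma 3(d), the successor of a regular prompt cycle is regular. On $\Sigma$, define the cone of tangent vectors
$$\mathcal C=\{\delta p>0,\quad|\delta q|\le\delta p,\quad|\delta y|\le\delta p,\quad|\delta c|\le\eta\,\delta p\}.$$

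**Lemma 6 (Invariant Cone).** *Take a vector in $\mathcal C$ with $\delta p=1$ at the start of a regular cycle.*

*(a) If $0.4\lambda T\le s\le\min(\tau,0.6\lambda T)$, its image under $D\varphi^s$ has $\delta p>0$, $\delta q>0$ and $\delta p+\delta q\ge\exp(\rho\lambda T/1500)$.*

*(b) If the cycle is prompt, its image under the derivative of the return map to $\Sigma$ lies in $\mathcal C$ and has $\delta p\ge1.4\lambda^6$.*

*Proof.* Write $\vartheta$ for any quantity of size $O(\eta)+o(1)$. In a hesitant cycle, we consider only $s\le\min(\tau,0.6\lambda T)$.

*Step 1: The variational equation outside $I$.* The followers are saturated at all times considered, since they have been moving outward since the start of the preceding cycle. By Lemma 3(c), $p$ crosses zero in phase 0 at a time in $[0.09T,0.91T]$, with speed $\rho+o(1)$. It ends that phase above $0.09\rho T$.

Outside $I$, the integral of $\sum_j\operatorname{sech}^2z_j$ is $O(1)$. For the clock, this is Lemma 2(a). For the drivers within the window, it is Lemma 1(b). Apart from total time $O(1)$, each of phases 0, 4 and 5 splits into at most two intervals. On each of them, each driver is either saturated or monotone with speed bounded below.

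Now modify $J$ along the orbit as follows:

- replace $\tilde V$ by $V$;
- delete the followers' columns;
- delete the entries through which the drivers act on the followers;
- delete the term $-\lambda^{-4}h\chi_4$ of $\partial V_5/\partial x_4$.

The change has integral $o(1)$ outside $I$. For the last two items, this follows from Lemma 3(a). By Grönwall's inequality, the propagators before and after $I$ are $O(1)$, and they are within $o(1)$ of those of the modified system.

In the modified system, $\delta c$ evolves autonomously, and
$$\dot{\delta p}=a\,\delta q+f_1,\qquad \dot{\delta q}=b\,\delta p+f_2,\qquad \dot{\delta y}=f_3.$$
Here $\int|f_i|=O(\sup|\delta c|)$, and
$$a=(\rho\psi+\tfrac34\rho\lambda\chi_5)\operatorname{sech}^2q\ge0,\qquad b=(\kappa\chi_0+\rho\psi)\operatorname{sech}^2p\ge0.$$
A zero crossing at speed $\nu$ contributes $2/\nu$ to the integral of $\operatorname{sech}^2$. With Lemma 3(b) and (c), this gives
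$$
\begin{aligned}
\text{on }[0,0.95T]:\quad&\textstyle\int a=o(1),\quad \int b=g_0+o(1),& g_0&=2\kappa/\rho,\\
\text{on phase 5}:\quad&\textstyle\int b=o(1),\quad \int a=g_5+o(1),& g_5&=3\rho\lambda^6/(4\kappa).
\end{aligned}
$$
Both gains tend to infinity with $\lambda$, and $g_0g_5=\frac32\lambda^6$.

Put $S=\delta p+\delta q$ and $\delta w=(\delta c,\delta y)$. Since $a,b\ge0$, at the start of $I$ we have
$$\delta p\ge\tfrac12,\qquad \delta q\ge g_0-2,\qquad |\delta w|\le2\le S/2.$$

*Step 2: The slow interval.* Suppose that $I\ne\{\tau\}$. Because $p$ ends phase 0 above $0.09\rho T$, the interval $I$ starts at least a constant times $T$ into phase 1. The clock and the followers are therefore saturated on the part of $I$ under consideration. Also $|p|,|q|\le3$ there. The true variational equation thus has the form
$$\dot{\delta p}=\tilde a\,\delta q+o(1)|\delta w|,\qquad \dot{\delta q}=\tilde b\,\delta p+o(1)|\delta w|,$$
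$$|\dot{\delta w}|=o(1)\,(|\delta p|+|\delta q|+|\delta w|),$$
with $\tilde a,\tilde b\ge\rho/200$.

As long as $\delta p,\delta q>0$ and $|\delta w|\le S$, we have $\dot S\ge\rho S/400$. The integral of $S$ up to the current time is then at most $400S/\rho$. So $\delta w$ changes by $o(1)S$, and $\delta q$ can decrease by at most $o(1)S$. Neither $\delta p$ nor $\delta q$ can reach zero, since its derivative there would be positive.

These conditions therefore persist. Since $I$ starts by time $60T$, part (a) follows.

*Step 3: The clock's return map.* Consider the modified clock equation in a phase starting at $(u,0,-v)$. Up to $o(1)$, only two half-crossings contribute: that of $z_2$ at the start and that of $z_3$ at the end. Both have speed $\mu+o(1)$. They act successively by the shears
$$\delta c\mapsto\delta c-\frac{\delta z_2}\mu(\beta,0,\alpha),\qquad \delta c\mapsto\delta c-\frac{\delta z_3}\mu(\alpha,\beta,0).$$
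Their composition sends the initial velocity $(\alpha,-\mu,-\beta)$ to the final velocity $(\beta,-\alpha,\mu)$. Modulo the latter, it sends $(\delta u,0,-\delta v)$ to $(\delta u+\delta v/\mu,-\delta v,0)$. The induced map on $(\delta u,\delta v)$ is therefore
$$M=\begin{pmatrix}0&1\\1&1/\mu\end{pmatrix}.$$
This matrix is symmetric with eigenvalues $\lambda$ and $-1/\lambda$, so $\|M^6\|=\lambda^6$.

*Step 4: The end of a prompt cycle.* Let $S_*=S(\tau)\ge1$. Solve the homogeneous system with coefficients $a,b$ from time $\tau$ to the start of phase 5, and call the result $(P,Q)$. Then
$$P,Q\ge0,\qquad P+Q\ge S_*,\qquad Q\ge g_0-2-o(1)S_*.$$
Projecting onto $\Sigma$ along the flow at the end of the cycle changes each component by $O(|\delta c|)$. Steps 1–3 now give
$$\delta p^+=P+g_5Q+\vartheta S_*,\qquad \delta q^+=Q+\vartheta S_*,$$
$$|\delta y^+|\le1+\vartheta S_*,\qquad |\delta c^+|\le\lambda^6\eta+o(1)S_*.$$
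In particular, $\delta p^+\ge S_*/2$, so $S_*$ may be replaced by $\delta p^+$ in every error term. It follows that
$$\delta p^+\ge(1-|\vartheta|)\,g_5(g_0-2)\ge1.4\lambda^6,$$
and that $|\delta q^+|,|\delta y^+|\le\delta p^+$. Finally, $|\delta c^+|\le(\eta/1.4+o(1))\,\delta p^+\le\eta\,\delta p^+$, because $\varepsilon$ is chosen after $\eta$. ∎

### A.5 Proof of Theorem 1 for $N=7$

By Lemma 5, $\mathcal B_+\cup\mathcal B_-$ has full measure. Let $U$ be a nonempty open set. Choose a good point $z^0\in U$ and a ball $U_0$ of radius $r_0\le1$ around it. Take $r_0$ so small that the doubled ball lies in $U$ and lateness is uniform on it.

*Step 1: A growing arc.* For an arc $\gamma\subset\Sigma$ tangent to $\mathcal C$, let $|\gamma|$ be the length of its projection to the $p$-axis.

Take a very late cycle of $z^0$, with starting time $t_0$ and scale $T_0$. Let $\gamma_0$ be the segment in the $p$-direction, centered at $\varphi^{t_0}z^0$, with
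$$|\gamma_0|=r_0e^{-2t_0}\ge r_0e^{-4T_0/\lambda}.$$
Since $\|J\|\le2$, its backward orbits stay within $r_0/2$ of the reference orbit and start in $U_0$. In the preceding cycle, the reference orbit has its followers deep inside $G$. By Lemma 5, it is also prompt with a margin proportional to the scale. Hence every point of $\gamma_0$ starts a regular cycle.

Put $d(T)=\exp(-\rho\lambda T/2000)$. Since $\rho\lambda=\lambda^{-1/2}$ and $\lambda$ is large, we may assume that $d(T_0)\le|\gamma_0|/100$.

Given $\gamma_j$, let $d_j$ be the largest value of $d(T)$ on it, and trim $p$-length $d_j$ from each end. If every remaining point starts a prompt cycle, let $\gamma_{j+1}$ be the image of the trimmed arc under the return map. By Lemma 6(b), it is tangent to $\mathcal C$, and its points start regular cycles. The numbers $d_j$ decrease, so by induction
$$|\gamma_{j+1}|\ge1.4\lambda^6(|\gamma_j|-2d_j)\ge1.3\lambda^6|\gamma_j|.$$

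By (2), however, $|\gamma_j|$ is at most $4\rho$ times the largest scale on $\gamma_j$. That scale grows by a factor of at most $1.1\lambda^6$ per cycle, so the process must stop. Some $\gamma_j$ therefore contains a hesitant point $z^*$, of scale $T$, at $p$-distance at least $d(T)$ from both ends. Within that distance of $z^*$, all scales are $T+o(1)$.

*Step 2: The arc crosses the saddle.* Fix $s=\lambda T/2$. The drivers of $\varphi^sz^*$ are outside $G$. Move along the arc from $z^*$ in the direction of increasing $p$. As long as the drivers at time $s$ remain outside $G$, Lemma 6(a) shows that both of their scores increase.

If this continued for $p$-length $d(T)$, their sum would increase by an amount exponential in $T$. That is impossible, since all scores are $O(T)$. So we reach a first point whose drivers are in $G$ at time $s$. They are in $G_+$, because increasing both coordinates cannot move a point into $G_-$. Moving in the opposite direction, we similarly reach $G_-$.

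On the subarc between these two points, $\min(\tau,0.9\lambda^3T)$ is continuous. This holds because $G$ is closed and the flow points strictly into it. If $\tau<0.9\lambda^3T$ everywhere on the subarc, the side of entry would be locally constant, although it differs at the two ends. Since $\tau\le\lambda T/2$ at the ends, the intermediate value theorem gives points with
$$\tau=\lambda^2T/2\qquad\text{and}\qquad\tau=\lambda^3T/2.$$

*Step 3: Resetting the followers.* The followers' speeds are at most $3\lambda\omega$. So $|y_i|\le7\lambda^2\omega T$ at the start of phase 2, and $|y_i|\le7\lambda^3\omega T$ at the start of phase 3. While the drivers are in $B$, we have $1-x_4x_5\ge0.85$. Integrating the followers' equations gives, for both followers,
$$
\begin{aligned}
y_i(\tau)&\ge0.4\lambda^3\omega T&&\text{if }\tau=\lambda^2T/2,\\
y_i(\tau)&\le-0.4\lambda^4\omega T&&\text{if }\tau=\lambda^3T/2.
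\end{aligned}
$$
For the rest of the cycle, $(1-x_4x_5)|\chi_2-\chi_3|$ has integral $O(1)$, by Lemmas 1(a) and 2(a). Their remaining drift points outward.

For either sign $\sigma$, we have thus found $z^\sigma\in U_0$ whose followers are deep inside $G_\sigma$ when this cycle ends. The cycle ends at an absolute time $t_1\le2\lambda^5T$.

*Step 4: A positive measure keeps the outcome.* The ball $U_\sigma$ of radius $r_0e^{-2t_1}$ around $z^\sigma$ lies in $U$, and
$$\operatorname{vol}U_\sigma\ge r_0^7\exp(-28\lambda^5T).$$
Its orbits stay within distance $1$ of the orbit of $z^\sigma$ until time $t_1$. They therefore begin their next cycle with $y\in G_\sigma$ and with scale $(1+o(1))\lambda^6T$.

If that cycle and all later ones are prompt, the outcome is $\sigma$, by Lemmas 3(d) and 1(a). Otherwise, (3) places the initial condition in $Z_n(X_1)$ for some $n\ge\lambda^7T/5$. By Lemma 4, for large $T$ these sets have total volume at most
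$$\exp(-\rho\lambda^7T/200)=\exp(-\lambda^{11/2}T/200).$$
This is smaller than $\operatorname{vol}U_\sigma$ when $\lambda$ and $T$ are large. Hence $\mathcal B_\sigma\cap U$ has positive measure. ∎

### A.6 Proof of Theorem 1 for $N\ge8$

Take a game near $\Gamma_N$. Write $z=(z_1,\dots,z_7)$ and $\zeta=(z_8,\dots,z_N)$. Let $F$ be the seven-agent incentive vector obtained by setting $x_j=1$ for all $j\ge8$, and let $\varphi^t$ be its flow. Section A.5 applies to $F$.

Along an orbit of the full game, $\dot z=F(\tanh z)+R(t)$, where every term of $R$ contains a factor $1-x_j$ with $j\ge8$. Define
$$\Phi=\lim_{t\to\infty}\varphi^{-t}(z(t))=z(0)+\int_0^\infty D\varphi^{-t}(z(t))\,R(t)\,dt.\tag{4}$$

We have $\dot z_j\ge99$ for $j\ge8$, and both $1-x_j$ and $\operatorname{sech}^2z_j$ are at most $4e^{-2z_j}$. The Jacobians of both vector fields have norm at most $2$. By Grönwall's inequality, the first derivatives of the full solution in the initial condition and the payoffs are at most $Ce^{3t}$. Likewise, $D\varphi^{-t}$ and its first derivatives are at most $Ce^{5t}$. Here $C$ depends only on $\lambda$ and $N$.

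The integrand in (4) and its first derivatives are therefore bounded by $Ce^{-2\min\zeta(0)}e^{-190t}$, after enlarging $C$. So $\Phi$ is $C^1$ in the initial condition and the payoffs, and
$$|z(t)-\varphi^t(\Phi)|\le e^{2t}\,|\varphi^{-t}(z(t))-\Phi|\longrightarrow0.$$
Thus the full orbit has outcome $\sigma$ exactly when $\Phi$ has outcome $\sigma$ in the game $F$.

Where $\min\zeta(0)$ is large, $\|\partial_z\Phi-\mathrm{Id}\|\le1/2$. In that region, $(z,\zeta)\mapsto(\Phi,\zeta)$ is a local diffeomorphism, so the basins are intermingled there. Every orbit enters this region, and the time-$t$ maps are diffeomorphisms that preserve the basins. The basins are therefore intermingled everywhere. ∎

## B. Proofs of Claims in Section 4

### B.1 Proof of Theorem 2

*Step 1: Coordinates on games.* Expand the first seven incentives in monomials in
$$x_1,\dots,x_7,\quad 1-x_8,\dots,1-x_N.$$
The monomials involving only $x_1,\dots,x_7$ make up $F$. Let $\theta\in\mathbb R^7$ collect the coefficients of the monomial $1-x_8$, and let $\theta'$ collect all remaining payoff parameters. Then $(F,\theta,\theta')$ are linear coordinates on the space of games.

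*Step 2: Payoffs act as initial conditions.* Start from the uniform profile, at which all scores vanish. In $\Gamma_N$ we have $R\equiv0$ and $z_8=100t$. Differentiating (4) there gives
$$\partial_\theta\Phi=\int_0^\infty(1-\tanh100t)\,D\varphi^{-t}(z(t))\,dt.$$
The weight has integral $(\ln2)/100$. Since $\|D\varphi^{-t}-\mathrm{Id}\|\le e^{2t}-1$,
$$\Big\|\partial_\theta\Phi-\frac{\ln2}{100}\,\mathrm{Id}\Big\|\le\int_0^\infty2e^{-200t}(e^{2t}-1)\,dt=\frac1{9900}<\frac{\ln2}{100}.$$
So $\partial_\theta\Phi$ is invertible, and $(F,\Phi,\theta')$ are $C^1$ coordinates near $\Gamma_N$.

*Step 3: Fubini.* In these coordinates, the outcome is that of the initial condition $\Phi$ in the seven-agent game $F$. For every fixed $(F,\theta')$, Theorem 1 shows that the two outcomes are intermingled in $\Phi$. The outcome sets are Borel, so Fubini's theorem shows that they are intermingled in the whole neighborhood. ∎

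### B.2 Proof of Corollary 1

For each $n$ and $\sigma$, consider the initial conditions for which $\sigma z_6(t)>n$ and $\sigma z_7(t)>n$ at some time $t>n$. This set is open. It is dense because it contains $\mathcal B_\sigma$. The intersection over all $n$ and both signs is therefore residual. Its trajectories accumulate at both conventions, so it is disjoint from both basins. This proves the first assertion.

For the second, start from the costs $-u_i$ of $\Gamma_N$ and add a constant that makes them positive. Then add $K'(1-a_6)$ to the cost of each agent $i\ne6$, and add $K'(1-a_7)$ to the cost of agent 6. All these terms are non-strategic, so they translate the neighborhoods of Theorems 1 and 2 without changing the dynamics.

The terms involving $K'$ vanish when $a_6=a_7=1$, and they add $2NK'$ to the social cost when $a_6=a_7=-1$. For large $K'$, the required ratio holds strictly, and hence it holds in a neighborhood. ∎
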